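# A hyperbolic limit of PFASST with spatial coarsening for linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel full approximation scheme in space and time (PFASST) slows down when a fixed time interval is divided into more and more steps. We determine what it computes in this regime, for linear autonomous problems and two levels with spatial coarsening. Let the spatial problem be fixed, let restriction and interpolation satisfy $\rho(I-RP)<1$, and let the number of iterations grow in proportion to the number of time-steps. Then the error converges to the solution of a hyperbolic system in which the iteration index is a second time variable. Except at one critical ratio of iterations to steps, we also find the exact limit of the worst-case error. It depends on the coarse level only through a projector, and on the fine preconditioner only through one row sum. We characterize the choices for which this limit is free of exponential growth. Finally, we treat Hermitian negative definite problems with small CFL numbers. For preconditioners with last row sums above $1/2$ and Galerkin coarsening with the approximation property and a commutation condition, we obtain the sharp convergence rate, with mesh-independent constants.

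## 1. Introduction

Once spatial parallelization has saturated, further processors can be given different time-steps to work on. Parareal [1] does this by combining parallel fine integration with a serial coarse correction. PFASST [2] replaces both integrators by sweeps of spectral deferred corrections (SDC, see [3]). To keep its serial part cheap, it usually works with fewer spatial unknowns on the coarse level.

Bolten, Moser and Speck wrote PFASST as a multigrid method [4] and analyzed its iteration matrix in the non-stiff and the stiff limit [5]. They also let the number $L$ of time-steps on a fixed interval tend to infinity. They arrived at a limit operator with spectral radius at least one, and observed growing iteration counts. This suggests that a single iteration becomes infinitesimal. What, then, do of the order of $L$ iterations add up to?

Earlier work does not seem to address this question. The bounds for PFASST in [6] concern Dahlquist's equation, which has no spatial coarsening. Gander and Neumüller [7] showed for space-time multigrid that spatial coarsening requires a large enough ratio $\Delta t/\Delta x^2$. For Parareal, Southworth [8] derived tight two-level bounds from block Toeplitz theory. Angel, Götschel and Ruprecht [9] bounded the norm of one iteration with spatial coarsening from below, and Fischer, Hecht and Maday [10] observed that stability depends on the transfer operators. Closest to our results are those of Gander, Ohlberger and Rave [11, 12]. They give the Parareal error exactly when the coarse projector commutes with the fine propagator. This removes the coupling between resolved and unresolved components that geometric coarsening produces.

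In this paper, we answer the question for two-level PFASST applied to a fixed system $u_t=Su$ on $[0,T]$, assuming $\rho(I-RP)<1$. After $n$ iterations with $k$ smoothing steps each, the error is described in the limit by

$$\partial_t v+\Gamma\,\partial_s v=Sv,\qquad s=nk\Delta t,$$

where $\Gamma$ projects onto the kernel of the restriction. Errors that oscillate from step to step obey a second law, which involves the last row sum $\gamma$ of the SDC preconditioner. Together, the two laws give the limit of the norm of the $n$th power of the iteration matrix for $s\ne T$ (Theorem 2). This limit is free of exponential growth for all dissipative problems if and only if $\Gamma$ is orthogonal and $\gamma=1$ (Theorem 3). The LU preconditioner used in [5] has $\gamma\ne1$. For a class of parabolic problems, with small CFL numbers and last row sums above $1/2$, we obtain matching upper and lower bounds that are uniform in the mesh (Theorem 4).

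Reading a relaxation method as a scheme for a hyperbolic equation is an idea of Garabedian [13], who applied it to SOR. Norm limits in the form of a maximum of two norms are familiar from Toeplitz theory [14]. We begin by recalling the iteration matrix.

## 2. PFASST as a block Toeplitz iteration

### 2.1. The iteration matrix

We follow [4, 5]. Let $S\in\mathbb C^{N\times N}$ and $\Delta t=T/L$, and let $\tilde S\in\mathbb C^{\tilde N\times\tilde N}$ be the coarse operator. With the CFL number $\mu>0$ we write $\Delta tS=\mu A$ and $\Delta t\tilde S=\mu\tilde A$.

For nodes $0<\tau_1<\dots<\tau_M=1$ with Lagrange polynomials $\ell_j$, the collocation matrix has entries $Q_{ij}=\int_0^{\tau_i}\ell_j$. The SDC sweeps are defined by real matrices $Q_\Delta$ on the fine level and $\tilde Q_\Delta$ on the coarse level, which has $\tilde M$ nodes. Let $E\in\mathbb R^{L\times L}$ be the lower shift matrix and $\mathbf 1$ a vector of ones. The composite collocation matrix and the two preconditioners are

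$$\begin{aligned}
\mathbf C&=I-\mu I_L\otimes Q\otimes A-E\otimes\mathbf 1e_M^T\otimes I,\\
\hat{\mathbf P}&=I-\mu I_L\otimes Q_\Delta\otimes A,\\
\tilde{\mathbf P}&=I-\mu I_L\otimes\tilde Q_\Delta\otimes\tilde A-E\otimes\mathbf 1e_{\tilde M}^T\otimes I.
\end{aligned}$$

Restriction and interpolation are denoted by $R,P$ in space and by $R_Q,P_Q$ on the nodes. With $k\ge1$ smoothing steps, one iteration multiplies the error by $\mathbf T=\mathbf T_{\rm S}^k\mathbf T_{\rm CGC}$, where

$$\mathbf T_{\rm S}=I-\hat{\mathbf P}^{-1}\mathbf C,\qquad
\mathbf T_{\rm CGC}=I-(I_L\otimes P_Q\otimes P)\tilde{\mathbf P}^{-1}(I_L\otimes R_Q\otimes R)\mathbf C .$$

### 2.2. Assumptions and notation

Throughout, $\tilde N<N$, the matrix $RP$ is invertible, and

$$R_Q\mathbf 1=\mathbf 1,\qquad P_Q\mathbf 1=\mathbf 1,\qquad e_{\tilde M}^TR_Q=e_M^T. \tag{1}$$

Condition (1) holds for Lagrangian transfer between node sets ending at $1$. We define the projectors

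$$\Pi=P(RP)^{-1}R,\qquad \Gamma=I-\Pi$$

onto $\operatorname{ran}P$ and $\ker R$. Blocks with respect to this splitting carry the indices $1$ and $2$. For example, $A_{22}$ is $\Gamma A$ restricted to $\ker R$.

The last row sums of the preconditioners are

$$\gamma=e_M^TQ_\Delta\mathbf 1,\qquad\tilde\gamma=e_{\tilde M}^T\tilde Q_\Delta\mathbf 1,$$

whereas $e_M^TQ\mathbf 1=1$. Implicit Euler has $\gamma=1$. The LU trick [15, 16] has $\gamma=23/20$ for two Radau nodes and $\gamma\approx1.214$ for three. The damped smoother of [5] doubles these values, and the diagonal choice $Q_\Delta=\operatorname{diag}(\tau_j/M)$ of [17] has $\gamma=1/M$.

The norm $|\cdot|$ on $\mathbb C^N$ comes from an inner product. For the node values $U=(U_1,\dots,U_M)$ of one step we put $|U|=\max_j|U_j|$. Across the steps we take the $\ell^2$-norm with weight $\Delta t$. The worst-case iteration count is

$$K_L(\varepsilon)=\min\{n:\|\mathbf T^n\|\le\varepsilon\},\qquad 0<\varepsilon<1.$$

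All matrices above have the form $a(E)=\sum_jE^j\otimes a_j$ for a symbol $a(\zeta)=\sum_ja_j\zeta^j$, and the map $a\mapsto a(E)$ is multiplicative. We write $\mathbf T(\zeta)$ for the symbol of $\mathbf T$, and likewise for the other matrices. The spectrum of $\mathbf T$ is that of its diagonal block and does not reflect the coupling of the steps. We therefore study norms of powers.

Let the blocks act between inner product spaces. If $a$ is analytic for $|\zeta|\le e^{-\beta\Delta t}$ with $\beta\ge0$, then diagonal scaling and Parseval's identity give

$$\|a(E)\|\le e^{\beta T}\max_{|\zeta|=e^{-\beta\Delta t}}\|a(\zeta)\|. \tag{2}$$

If $a$ is analytic on the closed unit disc, then for $|\zeta|<1$

$$\|a(E)\|\ge\|a(\zeta)\|-\frac{|\zeta|^L}{\sqrt{1-|\zeta|^{2L}}}\max_{|\zeta'|=1}\|a(\zeta')\|. \tag{3}$$

Indeed, the adjoint of the semi-infinite Toeplitz operator maps $(\bar\zeta^lu)_{l\ge0}$ to $(\bar\zeta^la(\zeta)^*u)_{l\ge0}$, and (3) follows by truncation after $L$ entries. The maximum over the nodes differs from an inner product norm by a factor of at most $\sqrt M$, which we absorb into constants.

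## 3. The reduced iteration

We first show that for small $\mu$ PFASST reduces to an iteration on $\ker R$. We treat the smoother and the coarse-grid correction in turn and then combine them. For $|\zeta|\le1$ put

$$w=\frac{1-\zeta}{\mu},\qquad G=(w-\tilde\gamma\tilde A)^{-1},\qquad B=I-GR(w-A)P.$$

We call $\zeta$ *admissible* with constants $c_0$ and $q\in[\frac12,1)$ if $G$ exists and, for some norm on the coarse space,

$$\|A\|,\ \|\tilde A\|,\ \|P\|,\ \|R\|,\ \|\Gamma\|,\ \|wG\|,\ \|G\tilde A\|,\ \|GRA\|\le c_0,\qquad\|B\|\le q.$$

This will be verified in Sections 4 and 5. In the present section $\zeta$ is admissible and $\mu\le\mu_0$. The threshold $\mu_0$ and all constants depend only on $c_0,q,k$ and the node matrices $Q,Q_\Delta,\tilde Q_\Delta,R_Q,P_Q$.

The matrix $X=I-P(I-B)^{-1}GR(w-A)$ is bounded and satisfies $XP=0$, $\Gamma X=\Gamma$ and $R(w-A)X=0$. Since $R(w-A)P$ is invertible, so is $w-A_{11}$, and

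$$X\eta=\eta+(w-A_{11})^{-1}A_{12}\eta\qquad\text{for }\eta\in\ker R. \tag{4}$$

We decompose the node values as $U=\mathbf 1\otimes(X\eta+Px)+V$, with coordinates

$$\eta=\Gamma U_M,\qquad x=(I-B)^{-1}GR(w-A)U_M,\qquad V=U-\mathbf 1\otimes U_M.$$

The norms $|U|$ and $|\eta|+|x|+|V|$ are uniformly equivalent. The reduced iteration is the map

$$W=\zeta I+\mu(\gamma\zeta+1-\gamma)\,\Gamma AX\qquad\text{on }\ker R. \tag{5}$$

### 3.1. The smoother

**Lemma 1.** *The coordinates of $\mathbf T_{\rm S}(\zeta)U$ are*

$$\eta^+=W\eta+\mathcal O(\mu|x|+\mu|V|+\mu^2|\eta|),\qquad x^+=\zeta x+\mathcal O(\mu|U|),\qquad V^+=\mathcal O(\mu|U|).$$

*Proof.* A Neumann series gives

$$\mathbf T_{\rm S}(\zeta)=\zeta\,\mathbf 1e_M^T\otimes I+\mu\,(\zeta Q_\Delta\mathbf 1e_M^T+Q-Q_\Delta)\otimes A+\mathcal O(\mu^2).$$

The leading term yields the formulas for $x^+$ and $V^+$. The last node of $\mathbf T_{\rm S}(\zeta)U$ is

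$$\zeta U_M+\mu(\gamma\zeta+1-\gamma)AU_M+\mathcal O(\mu|V|+\mu^2|U|).$$

Insert $U_M=X\eta+Px$ and apply $\Gamma$. ∎

### 3.2. The coarse-grid correction

A Neumann series in $\mu$ is not available here, because $\tilde{\mathbf P}(\zeta)^{-1}$ is large near $\zeta=1$. We keep the coarse resolvent $G$ instead.

**Lemma 2.** *The matrix $\tilde{\mathbf P}(\zeta)$ is invertible, and the coordinates of $\mathbf T_{\rm CGC}(\zeta)U$ are*

$$\eta^+=\eta,\qquad x^+=Bx+\mathcal O(|V|+\mu|U|),\qquad V^+=\mathcal O(|V|+\mu|U|).$$

*Proof.* Let $Y$ be any solution of $\tilde{\mathbf P}(\zeta)Y=(R_Q\otimes R)\mathbf C(\zeta)U$, and write $Y=\mathbf 1\otimes y+Y'$ with $y=Y_{\tilde M}$. The equation reads

$$\mathbf 1\otimes\mu wy+Y'-\mu(\tilde Q_\Delta\otimes\tilde A)Y=(R_Q\otimes R)\big(\mathbf 1\otimes\mu wU_M+V-\mu(Q\otimes A)U\big).$$

By (1), its last row divided by $\mu$ is

$$(w-\tilde\gamma\tilde A)y=R(w-A)U_M-RA\sum_jQ_{Mj}V_j+\tilde A\sum_j(\tilde Q_\Delta)_{\tilde Mj}Y'_j .$$

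Hence $y=GR(w-A)U_M+\mathcal O(|V|+|Y'|)$. Subtracting the last row from the others gives $Y'=\mathcal O(|V|+\mu|U|+\mu|Y|)$. For small $\mu$ these two estimates imply $|Y|\le C|U|$. Taking $U=0$ shows invertibility.

We now have $Y=\mathbf 1\otimes GR(w-A)U_M+\mathcal O(|V|+\mu|U|)$ and $GR(w-A)U_M=(I-B)x$. Since $P_Q\mathbf 1=\mathbf 1$,

$$\mathbf T_{\rm CGC}(\zeta)U=U-(P_Q\otimes P)Y=\mathbf 1\otimes(X\eta+PBx)+\mathcal O(|V|+\mu|U|).$$

Finally, $\eta^+=\eta$ holds exactly because $\Gamma P=0$. ∎

### 3.3. PFASST

**Theorem 1.** *Let $\zeta$ be admissible, $\mu\le\mu_0$ and $\varrho\ge\max\{\|W\|,1-c_0\mu\}$. With $\bar q=(1+q)/2$ and $r=\varrho^k+C\mu^2$, we have for all $n\ge0$ and $\eta\in\ker R$*

$$\|\mathbf T(\zeta)^n\|\le Cr^n, \tag{6}$$

$$\|\mathbf T(\zeta)^n-\mathbf 1e_M^T\otimes XW^{nk}\Gamma\|\le C\bar q^{\,n}+C\mu(1+n\mu)r^n, \tag{7}$$

$$|\mathbf T(\zeta)^n(\mathbf 1\otimes X\eta)-\mathbf 1\otimes XW^{nk}\eta|\le C\mu(1+n\mu)r^n|\eta|. \tag{8}$$

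*Proof.* Let $\eta_n,x_n,V_n$ be the coordinates of $U^n=\mathbf T(\zeta)^nU$. Lemma 2 and $k$ applications of Lemma 1 give

$$|V_{n+1}|\le C\mu|U^n|,\qquad|x_{n+1}|\le q|x_n|+C_1|V_n|+C\mu|U^n|$$

with some $C_1\ge1$. Put $\xi_n=|x_n|+2C_1|V_n|$. For small $\mu$, these estimates and the formulas for $\eta^+$ yield

$$\xi_{n+1}\le\bar q\,\xi_n+C_2\mu|\eta_n|,\qquad|\eta_{n+1}-W^k\eta_n|\le C_2\mu\xi_n+C_2\mu^2|\eta_n|. \tag{9}$$

We may assume $\varrho^k\ge(1+\bar q)/2$. With $C_3=2C_2/(1-\bar q)$ we then have $C_2+C_3\bar q\le C_3\varrho^k$. So $|\eta_n|+C_3\mu\xi_n$ is multiplied in each iteration by at most $r=\varrho^k+C_2(1+C_3)\mu^2$, and $|\eta_n|\le Cr^n|U|$. Summing the first recursion in (9), and then the second, gives

$$\xi_n\le\bar q^{\,n}\xi_0+C\mu r^n|U|,\qquad|\eta_n-W^{nk}\eta_0|\le C\mu(1+n\mu)r^n|U|.$$

This proves (6) and (7). For $U=\mathbf 1\otimes X\eta$ we have $\xi_0=0$, which proves (8). ∎

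## 4. Increasing the numbers of time-steps and iterations

In this section $S,\tilde S,T,k$, the node matrices and the transfer operators are fixed, and constants may depend on them. We assume

$$\rho(I-RP)<1. \tag{10}$$

This holds if $RP=I$, and also for linear interpolation with full weighting. We take $\mu=h:=\Delta t$, so that $A=S$.

### 4.1. The limit problem

For $g\in L^2(0,T;\mathbb C^N)$, consider the system

$$\partial_tv+\Gamma\partial_sv=Sv,\qquad v(0,s)=0,\qquad\Gamma v(t,0)=\Gamma g(t), \tag{11}$$

for $0<t<T$ and $s>0$. With $\eta=\Gamma v$, its $\Pi$-component says that

$$v=\mathcal X\eta,\qquad(\mathcal X\eta)(t)=\eta(t)+\int_0^te^{(t-t')S_{11}}S_{12}\eta(t')\,dt'.$$

Its $\Gamma$-component is the transport equation $\partial_s\eta+\partial_t\eta=\Gamma S\mathcal X\eta$. Let $\Sigma_s$ denote the delay by $s$ on $L^2(0,T)$, with zero inflow. It commutes with the bounded operator $\Gamma S\mathcal X$, so the unique mild solution of (11) is

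$$v(\cdot,s)=\mathcal E(s)g,\qquad\mathcal E(s)=\mathcal X\,\Sigma_s\exp(s\Gamma S\mathcal X)\,\Gamma .$$

The errors that oscillate on the scale of a time-step will be described by

$$\phi(\theta)=\gamma+(1-\gamma)e^{i\theta},\qquad\Psi(s)=\max_{\theta\in\mathbb R}\big\|\exp\big(s\phi(\theta)S_{22}\big)\Gamma\big\|.$$

**Theorem 2.** *Assume (10), and let $L\to\infty$ and $nk\Delta t\to s\in(0,\infty)$.*

1. *Let the initial error at all nodes of each step be the mean of $g\in L^2(0,T;\mathbb C^N)$ over that step. Then the error after $n$ iterations at any fixed node, viewed as a step function, converges in $L^2$ to $\mathcal E(s)g$.*
2. *If $s<T$, then*
$$\|\mathbf T^n\|\to\Phi(s):=\max\{\|\mathcal E(s)\|,\Psi(s)\}.$$
*If $s>T$, then $\|\mathbf T^n\|\to0$.*

*Proof.* **Reduction.** Choose a coarse norm with $\|I-RP\|<1$. For $\beta h\le1$ and $|\zeta|\le e^{-\beta h}$ we have $|w|\ge\beta/2$. For large $|w|$,

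$$wG=I+\mathcal O(1/|w|),\qquad B=I-RP+\mathcal O(1/|w|).$$

So there is $\beta_0>\|S_{11}\|$ such that for $\beta\ge\beta_0$ all these $\zeta$ are admissible, with constants independent of $\beta$ and $h$. Moreover, $\|W\|\le|\zeta|+Ch$.

Put $m=nk$ and $a_h(\zeta)=XW^m\Gamma$, and take $\beta=\beta_0$. By (2) and (7) with $\varrho=1+Ch$, the matrix $\mathbf T^n$ differs by $\mathcal O(\bar q^{\,n}+h)$ from the matrix with symbol $\mathbf 1e_M^T\otimes a_h$. The latter has norm $\|a_h(E)\|$, so it suffices to study $a_h(E)$.

For every $\beta\ge\beta_0$, (2) gives $\limsup\|a_h(E)\|\le Ce^{\beta(T-s)+Cs}$. Letting $\beta\to\infty$ proves the claim for $s>T$. From now on $\beta=\beta_0$.

**Strong limits.** This part also holds for $s=0$. Put $\mathcal A_h=a_h(\Sigma_h)$. For each $t\in(0,h)$, this operator acts on the samples $(f(t+lh))_l$ as $a_h(E)$. Hence $\|\mathcal A_h\|=\|a_h(E)\|$, and the norm is attained at a step function.

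On the line $\operatorname{Re}z=\beta$, the operator $\mathcal A_h$ multiplies the Laplace transform by $a_h(e^{-hz})$, after which the result is restricted to $(0,T)$. These multipliers are uniformly bounded. For fixed $z$ we have $w\to z$. Let $X_z$ be given by (4) with $w=z$. Since

$$W=\zeta\big(I+h(\gamma+(1-\gamma)\zeta^{-1})\Gamma SX\big), \tag{12}$$

the multipliers converge pointwise to $X_ze^{-sz}\exp(s\Gamma SX_z)\Gamma$, which is the multiplier of $\mathcal E(s)$. Plancherel's theorem and dominated convergence give

$$\mathcal A_h\to\mathcal E(s)\quad\text{and}\quad\mathcal A_h^*\to\mathcal E(s)^*\quad\text{strongly}. \tag{13}$$

The step-wise means $J_hg$ converge to $g$, so assertion 1 follows.

Now take $\zeta=e^{-i\theta}e^{-hz}$ with $0<\theta<2\pi$. Then $|w|\to\infty$ and $X\to\Gamma$. The same argument, again with (12), gives

$$e^{im\theta}a_h(e^{-i\theta}\Sigma_h)\to\Sigma_s\exp\big(s\phi(\theta)S_{22}\big)\Gamma\quad\text{strongly}. \tag{14}$$

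**Lower bound.** Let $s<T$, so that $\|\Sigma_s\|=1$. The matrices $a_h(e^{-i\theta}E)$ and $a_h(E)$ are unitarily similar via $\operatorname{diag}(e^{il\theta})$. Norms are lower semicontinuous under strong convergence. Thus (13), (14) and continuity in $\theta$ give $\liminf\|\mathcal A_h\|\ge\Phi(s)$.

**Upper bound.** Let $W_0=\zeta I+h(\gamma\zeta+1-\gamma)S_{22}$ and $b_h=W_0^m\Gamma$. This symbol is a polynomial, and $e^{im\theta}b_h(e^{-i\theta})$ converges to $\exp(s\phi(\theta)S_{22})\Gamma$ uniformly in $\theta$. By (2) with $\beta=0$,

$$\limsup\|b_h(E)\|\le\Psi(s).$$

On $|\zeta|\le e^{-\beta_0 h}$ we have $X-\Gamma=\mathcal O(1/|w|)$ and $W-W_0=\mathcal O(h/|w|)$. Telescoping $W^m-W_0^m$ shows that $w(a_h-b_h)$ is uniformly bounded there. By (2), every step function $d$ therefore satisfies

$$\|(a_h(E)-b_h(E))d\|\le C\|h(I-E)^{-1}d\|. \tag{15}$$

Choose step functions $f_h$ of norm one with $\|\mathcal A_hf_h\|=\|\mathcal A_h\|$. Pass to a subsequence that realizes the upper limit and along which $f_h\rightharpoonup f$. The step functions $d_h=f_h-J_hf$ tend weakly to zero, and $\|d_h\|^2\to1-\|f\|^2$.

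By (13), $\mathcal A_hJ_hf\to\mathcal E(s)f$ strongly and $\mathcal A_hd_h\rightharpoonup0$. The value of $h(I-E)^{-1}d_h$ on a step is the integral of $d_h$ from $0$ to the end of that step. This tends to zero pointwise and boundedly, hence in $L^2$. With (15) we obtain

$$\begin{aligned}
\|\mathcal A_h\|^2&=\|\mathcal E(s)f\|^2+\|b_h(E)d_h\|^2+o(1)\\
&\le\|\mathcal E(s)\|^2\|f\|^2+\Psi(s)^2(1-\|f\|^2)+o(1)\le\Phi(s)^2+o(1).\qquad∎
\end{aligned}$$

**Remark 1.** The limits do not involve $\tilde S$, $\tilde Q_\Delta$ or the nodes. Even $\tilde S=0$ gives the same result. The integral in $\mathcal X$ is absent from the limit operator of [5], which is obtained by setting $\mu=0$ first. It survives here because $\mu(I-E)^{-1}$ tends to the integration operator rather than to zero.

### 4.2. The number of iterations

Let $s_\varepsilon$ be the infimum of all $s\in(0,T)$ with $\Phi(s)\le\varepsilon$, and $s_\varepsilon=T$ if there is none. Since $\Phi\ge\Psi$ and $\Psi(0)\ge1$, we have $s_\varepsilon>0$.

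**Corollary 1.** *Assume (10). For all $\varepsilon\in(0,1)$ except the at most countably many jump points of $\varepsilon\mapsto s_\varepsilon$,*

$$\lim_{L\to\infty}\frac{K_L(\varepsilon)}L=\frac{s_\varepsilon}{kT}.$$

*Proof.* Put $\sigma_L=kK_L(\varepsilon)h$. Theorem 2 gives $\limsup\sigma_L\le s_{\varepsilon'}$ for every $\varepsilon'<\varepsilon$. It also shows that every limit point of $\sigma_L$ in $(0,T)$ is at least $s_\varepsilon$. It remains to exclude the limit point $0$.

Let $nh\to0$ and $\eta_l=(-1)^lu$ with $0\ne u\in\ker R$. By (2) and (8),

$$\|\mathbf T^n\|\,\|X(E)\eta\|\ge\|a_h(E)\eta\|-Ch\|\eta\|.$$

Apply (14) with $\theta=\pi$ and $s=0$, once for $m=0$ and once for $m=nk$. It shows that $\|X(E)\eta\|$ and $\|a_h(E)\eta\|$ both tend to $\sqrt T|u|$. Hence $\liminf\|\mathbf T^n\|\ge1>\varepsilon$. ∎

### 4.3. Stability

The limit error vanishes for $s>T$, but it may become very large before that. We can say exactly when this is ruled out.

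**Theorem 3.** *Assume (10) and consider one of the following classes:*

- *(a) all $S$ with $S+S^*\le0$;*
- *(b) all Hermitian negative definite $S$.*

*Suppose that $\Gamma$ is an orthogonal projector, and that $\gamma=1$ in case (a) or $\gamma\ge\frac12$ in case (b). Then $\Phi(s)\le1+T\|S\|$ for all $S$ in the class and $0<s<T$.*

*Otherwise there are $S$ in the class and $c>0$ such that the limit belonging to $\alpha S$ satisfies $\Phi(s)\ge e^{c\alpha s}$ for all $\alpha>0$ and $0<s<T$.*

*Proof.* Let $\Gamma$ be orthogonal and $S+S^*\le0$. Then $\|e^{tS_{11}}\|\le1$, so $\|\mathcal X\|\le1+T\|S\|$. For $v=\mathcal X\eta$ we have $\partial_t\Pi v=\Pi Sv$ and $\Pi v(0)=0$. Therefore

$$\operatorname{Re}\langle\Gamma S\mathcal X\eta,\eta\rangle_{L^2}=\operatorname{Re}\langle Sv,v\rangle_{L^2}-\tfrac12|\Pi v(T)|^2\le0.$$

So $\exp(s\Gamma S\mathcal X)$ is a contraction and $\|\mathcal E(s)\|\le1+T\|S\|$. In case (a), $\phi\equiv1$ and $S_{22}$ is dissipative. In case (b), $\operatorname{Re}\phi\ge\min\{1,2\gamma-1\}\ge0$ and $S_{22}$ is Hermitian negative definite. In both cases $\Psi\le1$.

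For the converse, it suffices to find $S$ and $\theta$ such that $\phi(\theta)S_{22}$ has an eigenvalue with positive real part. If $\gamma\ne1$ in case (a), take $S=iI$ and one of $\theta=\pm\pi/2$. If $\gamma<\frac12$ in case (b), take $S=-I$ and $\theta=\pi$.

If $\Gamma$ is not orthogonal, choose $u_1\in\operatorname{ran}P$ and $u_2\in\ker R$ with $\langle u_2,u_1\rangle\ne0$. Rescale $u_1$ so that $u=u_1+u_2$ satisfies $\langle\Gamma u,u\rangle=-2$. The matrix $S=-I-\langle\,\cdot\,,u\rangle u$ lies in both classes, and $S_{22}\Gamma u=\Gamma u$. Take $\theta=0$. ∎

For skew-Hermitian $S$ and orthogonal $\Gamma$, the block $S_{22}$ is skew-Hermitian. Hence

$$\Psi(s)=\exp\big(s\,|1-\gamma|\,\|S_{22}\|\big),\qquad\Psi(s)\le\Phi(s)\le\max\{\Psi(s),1+T\|S\|\}. \tag{16}$$

The maximum defining $\Psi$ is attained at $\theta=\pi/2$ or $-\pi/2$, that is, by errors with a period of four time-steps.

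The stiff-limit analysis of [5] rests on the nilpotency of $I-Q_\Delta^{-1}Q$. This property is compatible with $\gamma=1$, as one sees by applying the LU trick in the Newton basis.

**Lemma 3.** *For any nodes $0<\tau_1<\dots<\tau_M=1$ there is a lower triangular $Q_\Delta$ with diagonal entries $\tau_j/j$ such that $\gamma=1$ and $(I-Q_\Delta^{-1}Q)^M=0$.*

*Proof.* The matrix $Z_{ij}=\prod_{l<j}(\tau_i-\tau_l)$ is lower triangular and invertible, and $Ze_1=\mathbf 1$. The leading $j\times j$ block of $Z^{-1}QZ$ maps the Newton coefficients of a polynomial $p$ of degree less than $j$ to those of the interpolant of $\int_0^tp$ at $\tau_1,\dots,\tau_j$. It is thus similar to the collocation matrix of these $j$ nodes. That matrix maps $(\tau_i^{l-1})_i$ to $(\tau_i^l/l)_i$ for $1\le l\le j$, so its determinant is $\tau_1\cdots\tau_j/j!$.

Consequently $Z^{-1}QZ=\mathcal L\,\mathcal U$, with $\mathcal U$ unit upper triangular and $\mathcal L$ lower triangular with diagonal entries $\tau_j/j$. Put $Q_\Delta=Z\mathcal LZ^{-1}$. Then $I-Q_\Delta^{-1}Q=Z(I-\mathcal U)Z^{-1}$ is nilpotent and annihilates $\mathbf 1$. Hence $Q_\Delta\mathbf 1=Q\mathbf 1$ and $\gamma=1$. ∎

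We make no claim about this preconditioner for intermediate values of $\mu$.

## 5. Parabolic problems

The constants of Section 4 depend on the spatial problem and on $T$. We now remove this dependence for a class of parabolic problems. Let the coarse space carry an inner product too, and assume for some $c_A\ge1$:

- **(P1)** $A$ is Hermitian negative definite, and $\|A\|\le c_A$.
- **(P2)** $R=P^*$ and $\tilde A=RAP$. The matrix $RP$ commutes with $\tilde A$ and has its spectrum in $[1/c_A,1]$.
- **(P3)** $\|A^{-1}-P\tilde A^{-1}R\|\le c_A$.
- **(P4)** $\gamma>\frac12$ and $\tilde\gamma>\frac12$.

Condition (P3) is the approximation property of spatial multigrid. Conditions (P1)–(P3) hold, with $RP=I$, for the Dirichlet Laplacian discretized by nested quasi-uniform finite elements with bounded coarsening ratio under full elliptic regularity, see [18]. Section 6 verifies them for a finite difference scheme. In this section, constants depend only on $c_A$, $k$ and the node matrices.

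The projector $\Gamma$ is now orthogonal. We define

$$\sigma=\|\Gamma A^{-1}\Gamma\|^{-1},\qquad\sigma'=\lambda_{\min}(-A_{22}),\qquad\lambda=\min\{\sigma,(2\gamma-1)\sigma'\}.$$

Thus $\sigma$ is the best constant in the weak approximation property $\sigma|\Gamma u|^2\le-\langle Au,u\rangle$. The Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is the inverse of $(A^{-1})_{22}$, so its largest eigenvalue is $-\sigma$. Together with (P3) and $\Gamma P=0$, this gives $1/c_A\le\sigma\le\sigma'\le c_A$.

### 5.1. The reduced iteration

**Lemma 4.** *Assume (P1)–(P4) and let $\mu$ be small enough. Then all $|\zeta|\le1$ are admissible with uniform constants, and*

$$\|W(\zeta)\|\le1-\lambda\mu+C\mu^2.$$

*Moreover, there is $\zeta_0\in\{1,-1\}$ such that, for $0\le\delta\le\frac12$, the map $W((1-\delta)\zeta_0)$ is Hermitian with norm at least $1-\lambda\mu-C\mu^2-C\delta$.*

*Proof.* We have $\operatorname{Re}w\ge0$, and $\tilde A$ is Hermitian negative definite. So $\|wG\|\le1$ and $\|G\tilde A\|\le1/\tilde\gamma$. By (P1) and (P3), $P\tilde A^{-1}RA$ is bounded. Since $P$ is bounded below, $GRA=(G\tilde A)(\tilde A^{-1}RA)$ is bounded too.

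The matrix $B$ is normal. If $a>0$ and $b$ are joint eigenvalues of $-\tilde A$ and $RP$, its corresponding eigenvalue is

$$\frac{(1-b)w+(\tilde\gamma-1)a}{w+\tilde\gamma a}.$$

Expand the squared moduli of numerator and denominator and compare them term by term. This shows $\|B\|\le\max\{1-1/c_A,|1-1/\tilde\gamma|\}<1$, so $\zeta$ is admissible.

By (4), $\Gamma AX=A_{22}+D(w)$ on $\ker R$, where $D(w)=A_{21}(w-A_{11})^{-1}A_{12}$. Write $\operatorname{Re}$ for the Hermitian part. The spectral theorem for $A_{11}$ gives

$$\|wD(w)\|\le C,\qquad\operatorname{Re}D(w)\le D(0),\qquad\operatorname{Re}D(w)\le C\,\frac{\operatorname{Re}w+1}{|w|^2}.$$

Let $\zeta=e^{-i\theta}$. Then $\operatorname{Re}w=\mu|w|^2/2$ and $\phi=\phi(\theta)=1-(1-\gamma)\mu\bar w$. Hence

$$\bar\zeta W=I+\mu\phi\,(A_{22}+D)=I+\mu(\phi A_{22}+D)+\mathcal O(\mu^2).$$

It therefore suffices to show $(\operatorname{Re}\phi)A_{22}+\operatorname{Re}D\le-\lambda+C\mu$. There are two cases.

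- If $\mu|w|^2\le1$, then $\operatorname{Re}\phi=1+\mathcal O(\mu)$ and $A_{22}+\operatorname{Re}D\le A_{22}+D(0)\le-\sigma$.
- If $\mu|w|^2>1$, then $\operatorname{Re}D\le C\mu$ and $(\operatorname{Re}\phi)A_{22}\le-\min\{1,2\gamma-1\}\sigma'\le-\lambda$.

The maximum principle extends the bound from the circle to the disc.

For real $\zeta$, the map $W$ is Hermitian. At $\zeta=1-\delta$ we have $w=\delta/\mu$ and

$$D(w)-D(0)=w\,(A_{11}^{-1}A_{12})^*(w-A_{11})^{-1}A_{12}=\mathcal O(w),$$

because $X$ is bounded. At $\zeta=\delta-1$ we have $w\ge1/\mu$ and $D=\mathcal O(\mu)$. Thus

$$\begin{aligned}
W(1-\delta)&=I+\mu(A_{22}+D(0))+\mathcal O(\delta),\\
-W(\delta-1)&=I+\mu(2\gamma-1)A_{22}+\mathcal O(\delta+\mu^2).
\end{aligned}$$

The leading terms have the eigenvalues $1-\sigma\mu$ and $1-(2\gamma-1)\sigma'\mu$, respectively. One of these equals $1-\lambda\mu$. ∎

### 5.2. PFASST

**Theorem 4.** *Assume (P1)–(P4). There are positive constants $\mu_0,c,c',C$, independent of $N$ and $L$, such that for $\mu\le\mu_0$*

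$$\|\mathbf T^n\|\le Ce^{-nk\mu(\lambda-C\mu)}\qquad\text{for all }n\text{ and }L, \tag{17}$$

$$\|\mathbf T^n\|\ge c\,e^{-nk\mu\lambda}\qquad\text{for }1\le n\le c\min\{\mu^{-2},L\}. \tag{18}$$

*If $0<\varepsilon<1$ and $1+\log(1/\varepsilon)\le c'\min\{1/\mu,\mu L\}$, then*

$$K_L(\varepsilon)=\frac{\log(1/\varepsilon)+\mathcal O(1)}{k\lambda\mu}. \tag{19}$$

*Proof.* By Lemma 4, Theorem 1 applies on the whole disc with $\varrho=1-\lambda\mu+C\mu^2$. Estimates (6) and (2) give (17).

For (18), let $m=nk$ and $\zeta=(1-\delta_0/m)\zeta_0$, with a small constant $\delta_0>0$. If $\delta_0$ and $n\mu^2$ are small enough, Lemma 4 gives

$$\|W(\zeta)\|^m\ge\tfrac12e^{-m\mu\lambda},\qquad r^n\le2e^{-m\mu\lambda}.$$

Apply (8) to a unit eigenvector $\eta$ of $W(\zeta)$ whose eigenvalue has maximal modulus. We have $|X\eta|\ge1$, and $\mu(1+n\mu)$ is small. Hence $\|\mathbf T(\zeta)^n\|\ge\frac14e^{-m\mu\lambda}$.

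By (6), the symbol of $\mathbf T^n$ is bounded by $Ce^{-m\mu\lambda}$ on the unit circle. Also $|\zeta|^L\le e^{-\delta_0/(ck)}$, which becomes arbitrarily small as $c$ decreases. Now (3) yields (18).

For (19), take $n=\lceil(\log(1/\varepsilon)+C')/(k\lambda\mu)\rceil$ with a large constant $C'$. If $c'$ is small enough, then $n$ lies in the range of (18), and (17) gives $K_L(\varepsilon)\le n$. Applying (18) with $K_L(\varepsilon)$ in place of $n$ gives the matching lower bound. ∎

## 6. Summary and discussion

With spatial coarsening and many time-steps, PFASST acts as a time-stepping scheme for the hyperbolic system (11). The coarse level adjusts the components it can represent, while the remaining ones advance by one time-step per fine sweep. Theorem 2 makes this precise, Theorem 3 decides when the limit is stable, and Theorem 4 gives the mesh-uniform rate under (P1)–(P4).

We evaluate these results for the two test problems of [5]. As transfer operators we choose linear interpolation $P$ and full weighting $R=\frac12P^T$.

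**Heat equation.** Let $N=2\tilde N+1$, $A=\operatorname{tridiag}(1,-2,1)$ and $\mu=\nu\Delta t/\Delta x^2$. If the coarse inner product is twice the Euclidean one, then $R=P^*$. The rediscretized coarse operator is $\tilde A=\frac14\operatorname{tridiag}(1,-2,1)=RAP$, and $RP=I+\frac12\tilde A$. So (P1) and (P2) hold.

Let the columns of $J$ be the unit vectors of the points outside the coarse grid. Then $J^TAP=0$ and $J^TAJ=-2I$, so

$$A^{-1}-P\tilde A^{-1}R=-\tfrac12JJ^T.$$

This gives (P3) and $\sigma\ge2$. The vector $(\sin(j\pi/2))_j$ lies in $\ker R$ and is an eigenvector of $A$ for $-2$. Hence $\sigma=\sigma'=2$. Under (P4) and in the range of Theorem 4,

$$K_L(\varepsilon)=\frac{\Delta x^2}{\nu\Delta t}\cdot\frac{\log(1/\varepsilon)+\mathcal O(1)}{2k\min\{1,2\gamma-1\}},$$

uniformly in the mesh. Implicit Euler, the three-node LU sweep and its damped version therefore have the same leading-order iteration count.

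**Advection equation.** Take centered differences with speed $c_{\rm adv}$ on a periodic grid with an even number of points. Let $u_\vartheta$ be the Fourier modes. The kernel of $R$ is spanned by the vectors $\sin^2(\vartheta/2)u_\vartheta-\cos^2(\vartheta/2)u_{\vartheta+\pi}$. They are eigenvectors of $S_{22}$, with eigenvalues of modulus

$$\frac{c_{\rm adv}}{\Delta x}\,\frac{2|\sin2\vartheta|}{3+\cos2\vartheta}.$$

So $\|S_{22}\|\sim c_{\rm adv}/(\sqrt2\,\Delta x)$ as the mesh is refined. By (16), the limit of the worst-case error grows exponentially in $1/\Delta x$ whenever $\gamma\ne1$.

For $c_{\rm adv}=0.1$, $N=128$, $T=1$ and three Radau nodes, as in [5], we get $\|S_{22}\|\approx9.0$. As $s\to T$, the factor $\Psi(s)$ tends to $1$ for implicit Euler, to about $7$ for the LU sweep and to about $4\cdot10^5$ for the damped LU sweep. Damping thus leaves the diffusive rate unchanged and strongly increases the advective growth. This is consistent with the poor performance of the damped smoother reported in [5].

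These numbers are values of the limit formulas, not results of runs. They refer to worst-case errors, whereas the experiments in [5] use particular data and stop on residuals. Nonlinear problems, more than two levels and the behavior of $\|\mathbf T^n\|$ in the transition $nk\Delta t\to T$ remain open.
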